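# Exact Criteria for Generic Parameter Identifiability in Linear Gaussian Networks with Non-Overlapping Hidden Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hidden confounders can leave causal effects undetermined even when the network is known and data are unlimited. For linear Gaussian networks, the known necessary and sufficient graphical conditions differ already for one confounder. We give exact conditions for every acyclic network whose confounders are independent source nodes with disjoint sets of children. We assume neither sparsity, nor pure children, nor equal noise variances. For a given network and generic parameters, a maximum flow gives the dimension of the model. It also decides whether the parameters, or any single direct effect, are determined up to finitely many choices. A contraction algorithm then decides whether the parameters are unique up to the signs of the confounders. Both tests run in deterministic polynomial time. As a consequence, we determine when the algorithmic Markov condition generically detects a single confounder that affects all observed variables.

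## 1 INTRODUCTION

A causal model with hidden variables is useful only to the extent that data determine its parameters. If a confounder and a set of direct effects can be traded against each other without changing the observed distribution, no score can choose between the resulting explanations.

Kaltenpoth and Vreeken [2023] study linear Gaussian models in which each confounder acts mainly on its own set $S$ of observed variables. Their identifiability theorem allows at most $|S|-4$ further edges into $S$, while parameter counting leaves room for quadratically many. They ask for more general identifiability results. To our knowledge, the exact boundary has been unknown even for a given network with one confounder of all variables. For that case, Leung et al. [2016] give a sufficient condition and a different necessary condition for the number of solutions to be finite.

In this paper, we determine the boundary for any number of confounders with disjoint children and any acyclic network among the observed variables. Throughout, the network is given and its parameters are generic.

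The difficulty is that the equations imposed by missing edges are nonlinear and share their coefficients. We show that a change of variables separates them. Each becomes an equation with its own free coefficients along a path in a graph with two nodes per confounded variable.

This yields three results. First, a maximum flow gives the dimension of the model and decides finite identifiability, both for the whole model (Thm. 1) and for each direct effect (Thm. 2). This closes the gap left by Leung et al. Second, the same flow measures how strongly confounding violates the algorithmic Markov condition (Cor. 3). Third, a contraction algorithm decides whether the solution is unique (Thm. 4). Whenever it reports multiple solutions, there is an open set of real parameters whose distributions have a second valid explanation with different causal effects. All proofs are in Appendix A.

## 2 THEORY

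We first state the problem and encode the missing edges of a network. We then characterize finite identifiability and relate it to description length.

### 2.1 PROBLEM SETTING

Let $G$ be a directed acyclic graph over observed variables $X_1,\dots,X_m$, numbered in a topological order, and hidden source nodes $Z_1,\dots,Z_l$. Let $E$ be its set of edges between observed variables. The model is

$$X=A^\top X+B^\top Z+\epsilon,\qquad Z\sim N(0,I),\qquad \epsilon\sim N(0,\operatorname{diag}(\sigma^2)),\tag{1}$$

where $Z$ and $\epsilon$ are independent. The entries of $A$ and $B$ are arbitrary on the edges of $G$ and zero elsewhere, and all $\sigma_i>0$. We write $\Sigma$ for the covariance of $X$.

**Assumption 1.** *The sets $S_1,\dots,S_l$ of children of the confounders are nonempty and pairwise disjoint.*

The sets need not cover $X$, and edges within and between them are unrestricted.

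A property is *generic* if it holds outside a Lebesgue null set of parameters. The *fiber* of $(A,B,\sigma)$ consists of all parameters for $G$ that give the same $\Sigma$. We call $G$ *finitely identifiable* if generic fibers are finite. We call it *uniquely identifiable* if the members of a generic fiber differ only by replacing some $Z_h$ by $-Z_h$.

**Problem Statement.** *Given $G$, determine*

- *the dimension of its set of covariance matrices,*
- *which direct effects take finitely many values on a generic fiber,*
- *and whether $G$ is uniquely identifiable.*

### 2.2 STRUCTURE OF MISSING EDGES

Fix one confounder with children $S=\{c_1<\dots<c_s\}$. We call $1,\dots,s$ the *positions*, and the pair $(k,k+1)$ *gap* $k$.

The *trellis* has nodes $(k,0)$ and $(k,1)$ for each position, and all four edges between consecutive positions. Exchanging the symbols 0 and 1 maps each edge to its *mirror*. An edge together with its mirror is a *link*. Each gap thus has a *straight* link, with edges 00 and 11, and a *crossed* link, with edges 01 and 10.

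Every observed variable $X_j$, inside or outside $S$, has a word

$$\beta_j(k)=\begin{cases}1&\text{if } j=c_k\text{ or }X_j\to X_{c_k},\\0&\text{otherwise.}\end{cases}$$

If the word contains a 1, let $k_0$ be the position of the first, and let $k_1<k_2<\cdots$ be the later positions holding a 0. The *segments* of $X_j$ are the trellis paths

$$\big((k,\beta_j(k))\big)_{k_{i-1}\le k\le k_i},\qquad i=1,2,\dots$$

For example, the word 10110 has the segment 10 on positions $[1,2]$ and the segment 0110 on $[2,5]$. Segments of different variables count separately even if they coincide as paths.

**Definition (Flow Number).** *Consider triples of a segment, a link containing one of its edges, and one of the two positions of that link. The flow number $\rho$ is the largest number of such triples in which no segment, link or position occurs twice. A segment is redundant if deleting it leaves $\rho$ unchanged.*

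Thus $\rho$ is a maximum flow through three layers with unit node capacities. We write $\rho_h$ for the flow number of $Z_h$.

### 2.3 FINITE IDENTIFIABILITY

A confounder has $|S_h|$ loadings, but contributes only $\rho_h$ dimensions.

**Theorem 1 (Dimension and Finite Identifiability).** *Under Assumption 1, the covariance matrices of model (1) form a set of dimension*

$$d=m+|E|+\sum_h\rho_h .$$

*Generic fibers have dimension $\sum_h(|S_h|-\rho_h)$. In particular, $G$ is finitely identifiable if and only if $\rho_h=|S_h|$ for every $h$.*

A direct effect can be determined even when the whole model is not. If an edge points to an unconfounded variable, or corresponds to the first 1 of a word, then its coefficient is a regression coefficient of $\Sigma$.

For any other edge $X_j\to X_{c_k}$, let $p$ be the last of the positions $k_0,k_1,\dots$ of $X_j$ before $k$. *Splitting* at this edge changes the segments in two ways.

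1. We add the segment that follows $\beta_j$ from $p$ to $k-1$ and ends in $(k,0)$.
2. If a segment of $X_j$ passes through $(k,1)$, we keep only its part from $k$ onward, and allow this part to use both links of gap $k$.

**Theorem 2 (Identifiability of Single Effects).** *Under Assumption 1, the coefficient of such an edge takes finitely many values on generic fibers if and only if splitting at the edge does not increase the flow number.*

### 2.4 THE ALGORITHMIC MARKOV CONDITION

The algorithmic Markov condition (AMC) requires the Kolmogorov complexities of the causal mechanisms to sum to that of the distribution [Janzing and Schölkopf, 2010]. Kaltenpoth and Vreeken use it to detect confounders and note that some may be missed. Theorem 1 makes this quantitative.

Let $K_n(x)$ be the prefix complexity of a real vector $x$ rounded to $n$ binary digits. The mechanism of a variable consists of its incoming coefficients and its noise variance. The *excess* of a causal model is the sum of $K_n$ over its mechanisms, minus $K_n(\Sigma)$.

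**Corollary 3 (Excess Description Length).** *Under Assumption 1, the following hold for generic parameters as $n\to\infty$, with errors $O(\log n)$.*

1. *The true model has excess $n\sum_h(|S_h|-\rho_h)$.*
2. *Every acyclic linear model of $\Sigma$ that has no confounders and $e$ nonzero edge coefficients has excess $n\,(e-|E|-\sum_h\rho_h)$.*
3. *If one confounder affects all observed variables, the excess in (2) is $n(\nu-\rho)$, where $\nu$ is the number of non-adjacent observed pairs. It grows linearly if and only if some segment is redundant.*

For a confounder of all variables, detection and identification are therefore different conditions on the same flow. Detection needs a spare segment, and finite identification needs every position to be covered.

## 3 THE CONTRACTION ALGORITHM

Finitely many solutions can still disagree about causal effects. We now decide when there is only one.

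### 3.1 DECIDING UNIQUENESS

For a set $F$ of links, the *classes* are the connected components of the graph formed by all trellis nodes and the edges of the links in $F$. A segment is *active* if it meets more than one class.

> **Algorithm 1: CONTRACT**
>
> **input:** network $G$ and a confounder with children $S$
> **output:** INFINITE, MULTIPLE or UNIQUE
>
> 1. Compute the segments and the flow number $\rho$.
> 2. **if** $\rho<|S|$ **then return** INFINITE.
> 3. $F\leftarrow$ all links used by redundant segments.
> 4. **while** some nonempty set $I$ of active segments meets at most $|I|+1$ classes in total, add to $F$ all links used by $I$.
> 5. **return** UNIQUE if there is one class, and MULTIPLE otherwise.

Informally, each link stands for one function of the loadings, and $F$ collects those on which all solutions agree. Line 3 uses overdetermination, and line 4 solves linear subsystems. The next theorem shows that these two arguments account for every case of uniqueness.

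**Theorem 4 (Unique Identifiability).** *Under Assumption 1, $G$ is uniquely identifiable if and only if CONTRACT returns UNIQUE for every confounder. If it returns MULTIPLE for some confounder, then there is a nonempty open set of parameters each of which has the same $\Sigma$ as a parameter with a different matrix $A$.*

The theorem holds for any topological order and any choices in line 4.

### 3.2 COMPLEXITY

The segments have total length $O(m|S|)$, so the flow number and the redundant segments can be found in polynomial time. The loop adds at least one of the $2|S|-2$ links per iteration.

By Hall's theorem, a set $I$ as in line 4 exists exactly when, for some two classes, the active segments cannot be matched to distinct classes that they meet while avoiding those two. A failed matching supplies $I$. All our criteria are therefore decidable in deterministic polynomial time.

## 4 RELATED WORK

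For a single factor with an *undirected* graph on the residuals, identifiability is characterized by odd cycles in the complement graph [Stanghellini, 1997, Vicard, 2000]. For directed networks, Stanghellini and Wermuth [2005] give sufficient conditions. The closest work is that of Leung et al. [2016], on one confounder of all variables. They prove finite identifiability when every component of the complement of the skeleton has an odd cycle. They also give a separate necessary condition and examine graphs on up to six observed nodes by computer algebra.

The half-trek criterion [Foygel et al., 2012], its latent-factor version [Barber et al., 2022] and the recent extension by Hochsprung et al. [2026] allow more general confounding than we do, but give sufficient conditions. Dong et al. [2024] give conditions for models with edges between hidden variables. A complete graphical criterion is known for models with correlated errors whose directed part is a tree [arXiv:2612.49087]. Finite identifiability of a given model can always be tested by evaluating its Jacobian at a random point, but that test does not decide uniqueness.

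Kaltenpoth and Vreeken [2023] and Asiaee et al. [2026] also address recovery of an unknown graph, under sparsity and bow-freeness respectively. We do not address that problem.

Several of our tools are known. The reduction to one confounder is the decomposition of Tian [2005], and Eq. (2) below is a rank-one Cholesky update [Gill et al., 1974]. Ranks of generic vectors drawn from subspaces were studied by Rado [1942] and Lovász [1977]. Line 3 adapts the idea of Connelly [2005] that a generic stress persists at every other solution. Janzing and Steudel [2010] relate the complexity of distributions in a parametric family to the precision.

## 5 EXAMPLES

In each example one confounder affects all observed variables.

**One effect in an unidentifiable model.** Take the edges $1\to3$, $2\to4$, $3\to4$. The segments are 10 on $[1,2]$, 010 on $[2,4]$ and 10 on $[2,3]$. They use only the three crossed links, and $\rho=3<4$. Splitting at $3\to4$ adds another segment on a crossed link, so this effect is finitely identifiable. This agrees with identification from two proxies [Kuroki and Pearl, 2014, Miao et al., 2018]. Splitting at either of the other edges raises $\rho$ to 4, so their effects are not identifiable.

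**Uniqueness without an odd cycle.** Take the edges $1\to3$, $1\to4$, $2\to3$, $2\to5$, $3\to5$. The complement of the skeleton is bipartite. The segments are 10 on each of $[1,2]$, $[3,4]$ and $[4,5]$, together with 110 on $[2,4]$ and 0110 on $[2,5]$. Here $\rho=5$ and no segment is redundant. Contracting the three short segments leaves the classes

$$T=\{(1,0),(2,1)\},\qquad U=\{(3,1),(4,0),(5,1)\}$$

and their mirrors $\bar T,\bar U$. The segment 110 meets only $T$ and $U$. After we contract it, the last segment joins the two remaining classes. The model is uniquely identifiable.

**Moving one edge destroys uniqueness.** Replace $2\to5$ by $2\to4$. The segment 110 becomes 1110 on $[2,5]$, and still $\rho=5$. The two long segments now meet $\{T,U,\bar U\}$ and $\{\bar T,U,\bar U\}$, so the algorithm stops with four classes. This model satisfies the odd-cycle condition, yet on an open set of parameters the data admit different causal effects.

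## 6 DISCUSSION AND CONCLUSION

We characterized finite and unique generic identifiability of the parameters of a given linear Gaussian network whose confounders have disjoint children. Both depend on how the missing edges are arranged, which a bound on the number of edges cannot capture. The dimension formula also shows by how much a score that counts nonzero coefficients overstates the dimension of such a model.

Two restrictions remain. Our proofs do not cover overlapping confounders, for which the equations no longer separate into segments. Nor do we characterize when different networks give the same distributions, which an exact theory of structure discovery would require.

## A APPENDIX

We use three standard facts about semialgebraic sets [Bochnak et al., 1998].

- Semialgebraic maps do not increase dimension.
- An analytic semialgebraic map of generic rank $d$ on a connected open subset of $\mathbb R^p$ has image of dimension $d$ and generic fibers of dimension $p-d$.
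- A semialgebraic family of generically finite sets is, outside a lower-dimensional set of parameters, locally given by finitely many smooth functions.

### A.1 FROM COVARIANCES TO THE TRELLIS

Let $W=\operatorname{diag}(\sigma)^{-1}(I-A^\top)$. This matrix is lower triangular with positive diagonal, and it determines $(A,\sigma)$. Let $L$ be the lower triangular matrix with positive diagonal such that $L\Sigma L^\top=I$. The matrices $L$ and $\Sigma$ determine each other.

The covariance of $WX$ has a block $I+\delta\delta^\top$ for each confounder, where $\delta_k$ is its loading on $X_{c_k}$ divided by $\sigma_{c_k}$. Elsewhere it agrees with the identity. Hence $L=CW$, where $C$ is lower triangular with the same blocks and depends only on the vectors $\delta$.

The rows of $L$ in $S$ thus depend only on $\delta$ and the rows of $W$ in $S$. The rows of unconfounded variables equal those of $W$. The parametrization is therefore a product, and from now on we treat one confounder.

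Put

$$P_k=(1+\delta_1^2+\dots+\delta_k^2)^{-1},\qquad a_k=\delta_k\sqrt{P_{k-1}P_k},$$

with $P_0=1$. Then $P_{k-1}-P_k=a_k^2$, and $\delta\mapsto a$ is a diffeomorphism onto the open unit ball.

Fix an observed variable $X_j$ and write

$$w_k=W_{c_kj},\qquad y_k=L_{c_kj},\qquad z_k=\sum_{i\le k}\delta_iw_i .$$

The variable $R_k=(WX)_{c_k}$ is $\delta_kZ$ plus independent standard noise. Given $R_1,\dots,R_k$, the confounder therefore has mean $P_k\sum_{i\le k}\delta_iR_i$ and variance $P_k$. Standardizing the residual of $R_k$ given its predecessors yields

$$y_k=\sqrt{P_k/P_{k-1}}\;w_k-a_kz_{k-1}.\tag{2}$$

Multiplying by $a_k$ gives the first identity below. Dividing by the case $j=c_k$, in which $z_{k-1}=0$, gives the second:

$$a_ky_k=P_kz_k-P_{k-1}z_{k-1},\qquad A_{jc_k}=-\frac{y_k+a_kz_{k-1}}{L_{c_kc_k}}\quad(j\ne c_k).\tag{3}$$

At the first 1 of a word we have $z_{k-1}=0$, so that coefficient is read off from $L$, as claimed in Sec. 2.3.

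Now keep $L$ fixed. Every $a'$ in the ball determines, through $W'=C(\delta')^{-1}L$, parameters with the same $\Sigma$ on the complete ordered graph. We mark their quantities with primes. They are parameters for $G$ exactly when $A'$ vanishes on the missing edges.

Suppose that $a$ and $a'$ have no zero coordinates. Put $\alpha_k=a_k'/a_k$ and $\gamma_k=\sum_{i\le k}a_ia_i'$. Define a *potential* on the trellis by

$$\begin{aligned}u(k,1)&=P_k\alpha_k+\gamma_k=P_{k-1}\alpha_k+\gamma_{k-1},\\ u(k,0)&=P'_k/\alpha_k+\gamma_k=P'_{k-1}/\alpha_k+\gamma_{k-1}.\end{aligned}\tag{4}$$

The two expressions in each line agree because $a_k^2\alpha_k=a_ka_k'=a_k'^2/\alpha_k$.

**Lemma 5.** *For $j\ne c_k$,*

$$A'_{jc_k}-A_{jc_k}=-\frac{a'_k}{P'_{k-1}L_{c_kc_k}}\sum_{i<k}z_i\,(u_i-u_{i+1}),$$

*where $u_i=u(i,\beta_j(i))$ for $i<k$ and $u_k=u(k,0)$.*

*Proof.* We claim that

$$P_k'z_k'=\sum_{i\le k}\delta_iw_i\,u(i,1)-z_k\gamma_k .$$

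Both sides vanish at $k=0$. By (3), the left side has increment $a_k'y_k$. The right side has increment $\alpha_k(P_k\delta_kw_k-a_k^2z_{k-1})=\alpha_ka_ky_k$, which is the same.

By (3), $A'_{jc_k}-A_{jc_k}$ is the stated prefactor times

$$P'_{k-1}z'_{k-1}-z_{k-1}P'_{k-1}/\alpha_k=\sum_{i<k}\delta_iw_i\,\big(u(i,1)-u(k,0)\big).$$

Since $w_i=0$ when $\beta_j(i)=0$, we may replace $u(i,1)$ by $u_i$. Summation by parts finishes the proof. □

Missing edges before the first 1 of a word impose no condition. For the others, subtract the sums in Lemma 5 for consecutive zeros of the word. We find that $a'$ lies in the fiber if and only if

$$f_r(a'):=\sum_{k\text{ a gap of }r}z_{r,k}\,\big(u(k,\beta_r(k))-u(k+1,\beta_r(k+1))\big)=0\tag{5}$$

for every segment $r$. Here $\beta_r$ and the *weights* $z_{r,k}$ are the word and the numbers $z_k$ of the variable to which $r$ belongs. Lemma 5 also shows that the function $f_r$ depends on the original parameters only through $L$, because $A_{jc_k}=0$ on missing edges.

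**The weights are free.** For fixed $a$, the numbers $z_k$ at the ones of $\beta_j$ are linear coordinates for the free entries $w_k$. At zeros, $z_k=z_{k-1}$. The weights are therefore restricted in only two ways. Consecutive segments of a variable share one weight, and for $j\in S$ the sign of the first weight is prescribed.

Any nonzero weights can be made to satisfy these restrictions by rescaling each segment in turn, and rescaling does not change the solutions of (5). For statements about generic parameters or open sets of parameters, we may thus treat $a$ and all $z_{r,k}$ as independent.

**Lemma 6.** *The potential has the following properties.*

1. *It agrees at the ends of an edge if and only if it agrees at the ends of the mirror edge.*
2. *The map $a'\mapsto(u(k,1))_k$ is linear and invertible.*
3. *At $a'=a$ we have $u\equiv1$ and $du(k,0)=-du(k,1)$.*
4. *If $u$ is constant, then $a'=\pm a$.*

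*Proof.* By (4), both straight edges at gap $k$ give the equation $\alpha_k=\alpha_{k+1}$. Both crossed edges give $P_k\alpha_k\alpha_{k+1}=P'_k$. This proves (1).

The map in (2) is triangular with diagonal entries $P_{k-1}/a_k$. For (3), use $P_k+\sum_{i\le k}a_i^2=1$ and differentiate to get

$$du(k,1)=P_k\,da_k'/a_k+\sum_{i\le k}a_i\,da_i'=-du(k,0).$$

Finally, $u(1,1)=\alpha_1$ and $u(1,0)=1/\alpha_1$. A constant potential therefore equals $\pm1$, and (2) gives $a'=\pm a$. □

We use $v_k=du(k,1)$ as coordinates on the tangent space at $a'=a$. The difference along an edge has differential $\pm(v_k-v_{k+1})$ for a straight link and $\pm(v_k+v_{k+1})$ for a crossed link. We call these the *link forms*.

Let $J(z)$ be the Jacobian of (5) at $a'=a$. Its row $r$ is a combination, with free coefficients, of the link forms of $r$. In these coordinates it does not depend on $a$.

### A.2 PROOFS FOR SECTION 2

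*Proof of Theorem 1.* The pairs $(a',L)$ are smooth coordinates for the parameters on the complete ordered graph. By Lemma 5, the kernel of the differential of the parametrization for $G$ is therefore isomorphic to $\ker J(z)$. It suffices to show that $J$ has generic rank $\rho$.

A minor of $J$ is multilinear in the rows. The generic rank is thus the largest number of segments from which one link each can be chosen so that the link forms are independent.

Consider distinct links that connect an interval of $t$ positions. One link per gap gives $t-1$ independent forms. Both links of any one gap $k$ span $v_k$ and $v_{k+1}$, and then the links span all $t$ coordinates. The forms are hence independent exactly when at most one gap of the interval carries both links.

This is also exactly when the links can be assigned to distinct incident positions. With one doubled gap, assign its links to its two positions and all other links outward. With none, assign each link to its right position. With two or more, there are more links than positions. The rank is therefore $\rho$. □

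The argument applies to every subset of the segments. In particular, a segment is redundant exactly when, for generic weights, its row occurs in a linear dependency among the rows of $J$.

*Proof of Theorem 2.* The coefficient takes finitely many values on generic fibers exactly when appending it to $\Sigma$ does not increase the generic rank. Indeed, if the rank is unchanged, then the coefficient is algebraic over the entries of $\Sigma$. Otherwise it varies along generic fibers.

By Lemma 5, its differential is, modulo the rows of $J$ and up to a nonzero factor, that of

$$g=\sum_{i=p}^{k-1}z_i(u_i-u_{i+1}),\qquad u_k=u(k,0).$$

This is the equation of the added segment. If a segment $r$ of $X_j$ passes through $(k,1)$, replace $f_r$ by $f_r-g$. This consists of the terms of $f_r$ from gap $k$ onward, plus $z_{k-1}(u(k,0)-u(k,1))$. The extra term has differential $-2z_{k-1}v_k$. Together with one link form of gap $k$, the form $v_k$ spans both.

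Consecutive rows again share only one weight. Up to scaling, they are therefore independent generic elements of the spans of their permitted links. By the proof of Theorem 1, the new rank is the flow number after splitting. □

*Proof of Corollary 3.* For almost every $x\in\mathbb R^t$ we have $K_n(x)=tn+O(\log n)$. The upper bound is immediate. The lower bound follows by counting programs and applying the Borel–Cantelli lemma. The same formula holds for the value of any generic submersion into $\mathbb R^t$, since preimages of null sets are null.

Near a generic parameter, some $d$ entries of $\Sigma$ form a submersion. The other entries are smooth algebraic functions of them, defined over $\mathbb Q$, and hence locally Lipschitz and computable from a finite description. Thus $K_n(\Sigma)=dn+O(\log n)$. Counting the true parameters gives (1).

A model without confounders regresses each variable on its predecessors in one of finitely many orders. Rescaling each $X_i$ by $t_i>0$ preserves model (1). In the regression for $X_i$, it multiplies the coefficient of $X_j$ by $t_i/t_j$ and the residual variance by $t_i^2$. The generically nonzero entries of this mechanism therefore form a generic submersion. The mechanisms cost $(m+e)n+O(\log n)$ in total, which gives (2).

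With one confounder of all variables, no partial correlation vanishes identically, as we see by taking $A=0$ and nonzero loadings. Hence $e=\binom m2$. There is one segment for each non-adjacent pair, and some segment is redundant exactly when $\nu>\rho$. □

### A.3 PROOF OF THEOREM 4

If $\rho<s$, Theorem 1 applies. We therefore assume $\rho=s$.

For a set $F$ of links, call a gap *open* if $F$ has no link there. The open gaps divide the positions into intervals, which we call *blocks*. A block is *rigid* if some gap in it carries both links, and its nodes then form one class. Otherwise it is *flexible*, and its nodes form two mirror classes.

Let $N_F\subseteq\mathbb R^s$ be the common kernel of the link forms of $F$. Its vectors vanish on rigid blocks and have one free value, repeated up to sign, on each flexible block. Thus $q=\dim N_F$ is the number of flexible blocks.

A *class function* is a function on trellis nodes that is constant on each class. Every class function is the sum of a mirror-odd and a mirror-even one. The odd ones are given by $(k,1)\mapsto v_k$ and $(k,0)\mapsto-v_k$ with $v\in N_F$. The even ones are constant on blocks.

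**Lemma 7.** *After line 3 and after every iteration of line 4, the following hold for generic $(a,z)$.*

*(a) For every $a'$ in the fiber, $u$ is a class function.*

*(b) There are exactly $q$ active segments, and their rows are independent on $N_F$.*

*Proof.* Call a parameter *exceptional* if a coordinate of $a$, a weight, or a generically nonzero minor of $J$ vanishes. These parameters form a lower-dimensional semialgebraic set. Since the parametrization has full generic rank, the preimage of their image is also lower-dimensional. Generic fibers therefore contain no exceptional parameter.

*Line 3, part (a).* Near generic $(a,z)$, each solution $a'$ is a smooth function of $(a,z)$. Let $J'$ be the Jacobian of (5) at this solution. The functions $f_r$ depend only on $L$, up to our rescaling. Hence $J'$ is the matrix $J$ of the second parameter, up to row scaling and a change of basis. That parameter is not exceptional. For each redundant $r$ there is therefore a vector $\omega$ with $\omega^\top J'=0$ and $\omega_r\ne0$.

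Differentiate (5) along the solution with respect to $z_{r,k}$, and multiply by $\omega^\top$. This gives

$$\omega_r\big(u(k,\beta_r(k))-u(k+1,\beta_r(k+1))\big)=0 .$$

So $u$ is constant along every redundant segment, and Lemma 6(1) gives (a).

*Line 3, part (b).* Let $J_0$ consist of the redundant rows. Every dependency of $J$ is supported on them. Near generic $z$ the rank of $J_0$ is constant, so any $v\in\ker J_0$ extends smoothly to a kernel vector $v(z)$. Differentiating $J_0v=0$ and multiplying by a dependency with $\omega_r\ne0$ shows that every link form of $r$ vanishes on $v$. Hence $\ker J_0=N_F$.

The other rows are independent modulo the rows of $J_0$, and the total rank is $s$. They therefore restrict to a basis of $N_F^*$. The row of an inactive segment vanishes on $N_F$, so the non-redundant segments are exactly the active ones.

*Line 4.* Regard the equations (5) for $r\in I$ as linear equations on class functions. By (b) they are independent, even on odd functions. They involve at most $|I|+1$ classes and are solved by constants. Every solution is therefore constant across these classes. With Lemma 6(1), this preserves (a).

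Applied to odd functions, the same statement shows that the new $N_F$ is the kernel of the rows of $I$ in the old one. Its dimension is $q-|I|$, and the remaining active rows are independent on it. This preserves (b). □

If the algorithm returns UNIQUE, then Lemmas 7(a) and 6(4) give $a'=\pm a$. This proves sufficiency.

For the converse, suppose that the algorithm stops with at least two classes. Choose one link of $F$ in each non-open gap, and one more in each rigid block. These $s-q$ links have independent forms and generate the same classes as $F$. The *square system* consists of

- one equation for each chosen link, equating $u$ at the ends of one of its edges, and
- the $q$ equations $f_r=0$ of the active segments.

By Lemma 6(1), the first group forces $u$ to be a class function, so the inactive segments vanish for all weights. Every solution of the square system therefore solves (5).

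It suffices to find one $(a,z)$ for which the square system has a solution $a'\ne\pm a$ with nonsingular Jacobian. Zero weights are allowed at this point. The implicit function theorem then gives such a solution on an open set of $(a,z)$.

**Case 1: two rigid blocks are adjacent across a gap $g$.** Set every weight at gap $g$ to zero and choose the others generically. Both link forms of this gap vanish on $N_F$. By Lemma 7(b), the square system is still nonsingular at $a$.

Let $\iota$ negate the coordinates after $g$. By (4), replacing $a'$ by $\iota(a')$ preserves the potential differences at gaps before $g$ and negates those at gaps after $g$. It thus turns the square system into the one whose weights after $g$ are negated, up to the signs of the link equations. These weights are also generic. Hence $\iota(a)\ne\pm a$ is a nonsingular solution.

**Case 2: no two rigid blocks are adjacent.** Then $q\ge1$. We choose weights for which $a$ is a double root, and then split this root.

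For a set $I$ of active segments, let $D(I)\subseteq N_F^*$ be the span of their link forms. Lemma 7(b) gives $\dim D(I)\ge|I|$, with equality for the set of all active segments. Choose a minimal nonempty $I$ with equality, and write $D=D(I)$ and $t=|I|$. Then

$$\dim D(I')\ge|I'|+1\qquad\text{for }\emptyset\ne I'\subsetneq I.\tag{6}$$

Call weights for $I$ *balanced* if the rows of $I$ sum to zero on $N_F$. Put $\mu_k=\sum_{r\in I}z_{r,k}$, where segments not containing gap $k$ contribute zero.

*Step 1: some balanced weights have $\mu_g\ne0$ at an open gap $g$.* The edges of $I$ form a graph on the classes that they meet. Since the algorithm has stopped, each component containing $t'$ segments has at least $t'+2$ classes. The differences along these edges therefore have rank greater than $t$ on class functions, but rank $t$ on odd class functions.

Some linear relation among them thus holds on odd functions and fails on an even one. Its coefficients are balanced weights. The even functions are spanned by constants and the indicators of $\{k\le g\}$ for open gaps $g$. On such an indicator the relation takes the value $\mu_g$. This proves the claim. We fix this gap $g$.

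*Step 2: the forms $v_g$ and $v_{g+1}$ lie in $D$.* Let $F^+$ consist of $F$ and the links of $I$, so that $N_{F^+}$ is the annihilator of $D$ in $N_F$. The positions $g$ and $g+1$ lie in one block of $F^+$. If it is rigid, we are done.

Suppose that it is flexible. Then $v_g\notin D$, and $I$ uses only one link at gap $g$. Take a nonzero vector of $N_{F^+}$ supported on this block, and set its entries after $g$ to zero. The result lies in $N_F$ and is annihilated by all links of $I$ outside gap $g$. Evaluating the balanced relation of Step 1 on it gives

$$\sum_{r\in I}(2\beta_r(g)-1)\,z_{r,g}=0 .$$

Since $\mu_g\ne0$, both edges of the link are used, necessarily by different segments.

If the link is straight, one of these segments is the single edge 00. This contradicts (6).

If it is crossed, every segment containing gap $g$ either ends at $g+1$ or starts at $g$. So $I$ splits into nonempty sets $I_1$, within $[1,g+1]$, and $I_2$, within $[g,s]$. The intersection $D(I_1)\cap D(I_2)$ lies in the span of $v_g,v_{g+1}$ and does not contain $v_g$. It therefore has dimension at most one. Now (6) gives $t\ge(|I_1|+1)+(|I_2|+1)-1=t+1$, a contradiction.

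It follows that $Q(v)=v_g^2-v_{g+1}^2$ is a quadratic form on the $t$-dimensional space $V=N_F/N_{F^+}$. It is nonzero, because $g$ and $g+1$ lie in different blocks of $F$, at least one of which is flexible.

*Step 3: for generic balanced weights, the rows of $I$ have rank $t-1$ on $V$, and $Q$ is nonzero on their kernel.* We count dimensions over $\mathbb C$. Let $\kappa$ be the number of weights of $I$, and let $J_I(z)$ be its $t\times t$ matrix on $V$. Consider the pairs $(z,[v])$ with $J_I(z)v=0$ and $[v]\in\mathbb P(V)$.

For given $v$, let $I'\subsetneq I$ consist of the segments all of whose link forms vanish on $v$. Then $v$ imposes $t-|I'|$ independent conditions on $z$.

- If $I'\ne\emptyset$, then (6) confines $[v]$ to dimension at most $t-2-|I'|$. These pairs have dimension at most $\kappa-2$.
- The pairs with $I'=\emptyset$ have dimension $\kappa-1$. Those among them with $Q(v)=0$ have dimension at most $\kappa-2$.

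Call $z$ *bad* if $J_I(z)$ has corank at least two, or has a nonzero kernel vector on which $Q$ vanishes. The bad set is Zariski closed and invariant under rescaling the rows by nonzero factors. By the count above, it has dimension at most $\kappa-2$.

The weights admitting a row dependency with support $I'\subsetneq I$ also have dimension at most $\kappa-2$. Indeed, such a dependency has $|I'|-1$ projective parameters, and by (6) it imposes at least $|I'|+1$ conditions.

On the other hand, $\det J_I=0$ defines a set of dimension $\kappa-1$. It therefore contains a point that is not bad and whose dependency involves every row. Rescaling the rows makes this point balanced. The balanced weights form a linear space defined over $\mathbb R$, so its generic real points are not bad either.

*Step 4: the double root.* By Steps 1 and 3, we can fix real balanced weights for $I$ that are not bad and have $\mu_g\ne0$. Choose the other weights generically. By Lemma 7(b), the other $q-t$ active rows restrict to a basis of $N_{F^+}^*$. Hence the only dependency among the active rows on $N_F$ is the sum over $I$. Their kernel is spanned by a vector $v$ with $Q(v)\ne0$. None of these choices depends on $a$.

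Choose $r_0\in I$ with a link form that does not vanish on $v$. The square system without $f_{r_0}$ has rank $s-1$ at $a$. It defines a smooth curve $a'(\tau)$ through $a$ with velocity $v$.

Along the curve, write $u(k,1)=H_k+o_k$ and $u(k,0)=H_k-o_k$. Then $o\in N_F$ and $o=\tau v+O(\tau^2)$. The weights are balanced, so $o$ does not contribute to the sum over $I$, and

$$f_{r_0}=\sum_{r\in I}f_r=\sum_k\mu_k(H_k-H_{k+1}).$$

By (4), the product $(u(i,1)-\gamma_k)(u(i,0)-\gamma_k)$ equals $P_kP_k'$ for both $i=k$ and $i=k+1$. Therefore

$$H_k-H_{k+1}=\frac{o_k^2-o_{k+1}^2}{H_k+H_{k+1}-2\gamma_k}.$$

At $\tau=0$ the denominator is $2P_k$. We obtain

$$f_{r_0}=\lambda\tau^2+O(\tau^3),\qquad\lambda=\sum_k\frac{\mu_k(v_k^2-v_{k+1}^2)}{2P_k}.$$

The numerator for $k=g$ is nonzero, and $(P_1,\dots,P_s)$ ranges over an open set. We can thus choose $a$, with no zero coordinate, such that $\lambda\ne0$.

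*Step 5: splitting the root.* Add a small $\eta\ne0$ to a weight of $r_0$ whose link form does not vanish on $v$. The curve is unchanged, and along it

$$f_{r_0}=\tau\big(\lambda\tau+\lambda'\eta+O(\tau^2+|\eta\tau|)\big),\qquad\lambda'\ne0 .$$

This function has a simple nonzero root close to $-\lambda'\eta/\lambda$. It gives a nonsingular real solution of the square system that is close to $a$ and different from $\pm a$. This completes Case 2.

It remains to show that the second solution changes $A$. The equality $\rho=s$ forces $s\ge3$, since for $s=1$ there are no links and for $s=2$ every segment is 10. If $A'=A$, then $B'^\top B'$ and $B^\top B$ agree off the diagonal. With at least three nonzero loadings, this determines the loadings up to a common sign, and then also $\sigma$. That would give $a'=\pm a$, so $A'\ne A$. □
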